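# A Short Proof and a Correction of the Greedy Bound for Learning Parameter-Advising Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor aligns its input under several parameter choices and keeps an alignment that scores well under an accuracy estimator. The main theorem of DeBlasio and Kececioglu on learning such sets of choices states that greedily extending the best set of size at most ℓ gives an (ℓ/k)-approximation to the best set of size at most k. We prove this ratio at error tolerance zero from a single probability estimate.

The theorem is stated for every tolerance, and in that generality it is false. A refinement of our estimate shows that with unrestricted tolerance the ratio is ℓ/k when ℓ ≤ 2, and otherwise is 2/k + (ℓ−1)(ℓ−2)/(k(k−1)). Matching instances show that this is exact. The original statement therefore holds precisely when ℓ ≤ 2 or ℓ = k.

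**Index Terms**—Multiple sequence alignment, parameter advising, approximation algorithms, random sampling.

## 1 Introduction

No single setting of an aligner's parameters suits all inputs. A *parameter advisor* tries each setting in a small set, and uses an *accuracy estimator* to choose among the resulting alignments. Alignments whose estimates are within an *error tolerance* ε of the highest are treated as tied. Every setting costs one run of the aligner, so it is natural to seek the best set of at most k settings. DeBlasio and Kececioglu [1] call this problem Advisor Set. Their procedure `Greedy` solves it exhaustively up to size ℓ and then adds settings one at a time. Their Theorem 1 asserts that `Greedy` has approximation ratio ℓ/k.

A small example shows that this assertion needs qualification. Table 1 describes an instance with five parameter choices, twelve benchmarks, and ε = 1/4, which is constructed in Section 4. With ℓ = 3 and k = 4, `Greedy` starts from a set containing choice 0 and never discards that choice. It reaches 0.35/0.5 = 70% of the optimum, short of the promised 75%.

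TABLE 1. *An Instance on Which the Ratio ℓ/k Fails*

| Advisor set | Average accuracy |
|---|---|
| Any one or two of 1, 2, 3, 4 | 1/4 |
| Any three of 1, 2, 3, 4 | 1/3 |
| All of 1, 2, 3, 4 | 1/2 |
| Any set containing 0 | 0.35 |

### 1.1 Related work

Advisor Set was introduced by DeBlasio and Kececioglu in [2], the conference version of [1], and their monograph [3] treats parameter advising at length. We use two ideas from [1]: comparing `Greedy` with the average ℓ-subset of an optimal set, and trapping it with a choice that the estimator always prefers. Our comments on the earlier proof concern [1], and we have not checked the proofs in [2] or [3]. As we recall it, [2] states the bound for tolerance zero. We know of no earlier correction for positive tolerance.

At tolerance zero, removing competitors cannot make a choice less likely to be selected. In discrete choice theory this property is called *regularity*, and Berbeglia and Joret [4] use it to prove approximation guarantees for assortment optimization. That regularity lets a small assortment retain a proportional share of a larger one's value is an idea we recall from Davis et al. [5] and Gallego et al. [6]. Our first proof is an instance of it. Flores et al. [7] show that threshold-based choice models can violate regularity, which is the effect behind our counterexample. None of these results is needed for our proofs.

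### 1.2 Our contributions

We give a *short proof* of the ratio ℓ/k at tolerance zero. One estimate, on the probability of selecting one choice, replaces the chain of triple sums and the binomial count in [1].

The statement in [1] cannot be proved in full, since we give a *counterexample* for every pair 3 ≤ ℓ < k. We prove it, for all tolerances, for every other pair. For the failing pairs we determine the *exact ratio*, by adding one case to the short proof. The NP-completeness results of [1] are not affected.

### 1.3 Plan of the paper

Section 2 states the problem and the algorithm. Section 3 proves the approximation ratios. Section 4 shows that they are tight, and locates the error in the earlier argument. Section 5 concludes.

## 2 Advisors and Advisor Sets

An instance has a finite universe $U$ of parameter choices, a tolerance $\epsilon \ge 0$, and finitely many benchmarks $i$ with weights $w_i \ge 0$ summing to 1. Aligning benchmark $i$ under choice $j$ gives a true accuracy $a_{ij} \in [0,1]$ and an estimator value $e_{ij} \in [0,1]$. All numbers are rational. (In [1], $e_{ij}$ is a given convex combination of feature values in $[0,1]$. This is equivalent, since one feature can realize any table of estimator values.)

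Given a nonempty set $P \subseteq U$, on benchmark $i$ the advisor *selects* a uniformly random member of

$$\mathcal{O}_i(P) = \Big\{ j \in P \;:\; e_{ij} \ge \max_{h \in P} e_{ih} - \epsilon \Big\}.$$

Its average accuracy is

$$f(P) = \sum_i \; \sum_{j \in \mathcal{O}_i(P)} \frac{w_i\, a_{ij}}{|\mathcal{O}_i(P)|}. \tag{1}$$

**Definition 1 (Advisor Set [1]).** Given these data and an integer $k \ge 1$, find a nonempty set $P \subseteq U$ with $|P| \le k$ that maximizes $f(P)$.

For a constant $\ell$ with $1 \le \ell \le k$, procedure `Greedy` of [1] has three steps.

1. By enumeration, find a set of size at most $\ell$ that maximizes $f$.
2. Repeatedly add the choice that gives the highest value of $f$, until the set has size $k$ or equals $U$.
3. Return the best set in this sequence, including the initial one.

This takes $O(|U|^\ell + |U|^2)$ evaluations of $f$, so it runs in polynomial time. Our guarantees use only one property of the output $P$:

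$$f(P) \ge f(Q) \quad \text{for every nonempty } Q \subseteq U \text{ with } |Q| \le \ell. \tag{2}$$

## 3 Approximation Ratio for Learning Advisor Sets

We begin with tolerance zero, where the estimator may still have arbitrary ties.

**Theorem 1 (Ratio at Tolerance Zero).** When $\epsilon = 0$, `Greedy` is an $(\ell/k)$-approximation algorithm for Advisor Set.

*Proof:* The idea is to sample from an optimal set $P^*$ and follow one choice at a time. Let $P$ be the output of `Greedy`. If $|P^*| \le \ell$, then $P$ is optimal by (2). Otherwise let $Q$ be a uniformly random $\ell$-subset of $P^*$, so that $f(P) \ge \mathbb{E} f(Q)$ by (2).

Fix a benchmark $i$ and a choice $j \in \mathcal{O}_i(P^*)$. The set $Q$ contains $j$ with probability $\ell/|P^*| \ge \ell/k$. When it does, $j$ has the highest estimator value in both $Q$ and $P^*$, so $j \in \mathcal{O}_i(Q) \subseteq \mathcal{O}_i(P^*)$. Hence

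$$\Pr\big[\text{the advisor using } Q \text{ selects } j \text{ on } i\big] \;\ge\; \frac{\ell}{k} \cdot \frac{1}{|\mathcal{O}_i(P^*)|}. \tag{3}$$

Multiply by $w_i a_{ij}$ and sum over all such $i$ and $j$. The left side sums to at most $\mathbb{E} f(Q)$, since accuracies are nonnegative. The right side sums to $(\ell/k) f(P^*)$ by (1). □

With positive tolerance, $j$ need not have the highest estimator value. If the sample misses the top choice, the threshold can drop and admit new competitors to $j$. To account for this, define $\rho(1,k) = 1/k$, and for $2 \le \ell \le k$,

$$\rho(\ell,k) \;=\; \frac{2}{k} + \frac{(\ell-1)(\ell-2)}{k(k-1)} \;=\; \frac{\ell}{k} - \frac{(\ell-2)(k-\ell)}{k(k-1)}. \tag{4}$$

Thus $\rho(\ell,k) = \ell/k$ when $\ell \le 2$ or $\ell = k$, and $\rho(\ell,k) < \ell/k$ otherwise.

**Theorem 2 (Ratio at Arbitrary Tolerance).** For every $\epsilon \ge 0$, `Greedy` is a $\rho(\ell,k)$-approximation algorithm for Advisor Set.

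*Proof:* Take $P^*$, $Q$, $i$, and $j$ as in the previous proof. It suffices to establish (3) with $\rho(\ell,k)$ in place of $\ell/k$. Write $m = |\mathcal{O}_i(P^*)|$, and let $t \in P^*$ have the highest estimator value on $i$.

Suppose $j \in Q$. Then $j \in \mathcal{O}_i(Q)$, because passing to a subset cannot raise the highest estimator value. There are two cases.

- If $t \in Q$, then $\mathcal{O}_i(Q) \subseteq \mathcal{O}_i(P^*)$, so $j$ is selected with probability at least $1/m$.
- If $t \notin Q$, then $t$ and $j$ are distinct members of $\mathcal{O}_i(P^*)$, so $m \ge 2$. As $|Q| = \ell$, choice $j$ is selected with probability at least $1/\ell \ge (2/\ell)(1/m)$.

For $\ell \le 2$ both bounds are at least $1/m$, so (3) holds unchanged.

For $\ell \ge 3$, given $j \in Q$, the first case has probability at least $(\ell-1)/(k-1)$. (It has probability 1 if $t = j$.) So overall $j$ is selected with probability at least

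$$\frac{\ell}{k} \left( \frac{2}{\ell} + \Big(1 - \frac{2}{\ell}\Big) \frac{\ell-1}{k-1} \right) \frac{1}{m} \;=\; \frac{\rho(\ell,k)}{m}. \qquad \square$$

We next show that neither theorem can be improved.

## 4 Tightness of the Approximation Ratios

`Greedy` is optimal when $\ell = k$, so assume $\ell < k$.

Tightness of Theorem 1 is due to DeBlasio and Kececioglu [1], whose instance we recall for completeness. Take $\epsilon = 0$, universe $\{0, 1, \ldots, k\}$, equally weighted benchmarks $1, \ldots, k$, and a rational $0 < \delta < 1 - \ell/k$. Set $e_{i0} = 1$, $e_{ii} = 1/2$, $a_{i0} = \ell/k + \delta$, and $a_{ii} = 1$, with all other entries zero. A set $Q$ avoiding 0 has value $|Q|/k$, and every set containing 0 has value $\ell/k + \delta$. So `Greedy` takes choice 0 in its first step and ends at value $\ell/k + \delta$, while the optimum is 1.

This also shows that $\rho(1,k)$ is tight. The next theorem covers all larger $\ell$.

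**Theorem 3 (Tightness at Positive Tolerance).** Let $2 \le \ell < k$, and write $\rho = \rho(\ell,k)$. For all rational $0 < \epsilon < 1/2$ and $0 < \delta < 1 - \rho$, there is an instance with tolerance $\epsilon$ on which `Greedy` attains exactly $\rho + \delta$ times the optimum.

*Proof:* We arrange for both cases in the proof of Theorem 2 to hold with equality. Let $U = \{0, 1, \ldots, k\}$. Create one benchmark of weight $1/(k(k-1))$ for each ordered pair $(t,g)$ of distinct members of $\{1, \ldots, k\}$. Fix a rational $\eta$ with $0 < \eta \le \epsilon$ and $2\epsilon + \eta < 1$. Benchmark $(t,g)$ has the following values.

| Choice | Estimator value | Accuracy |
|---|---|---|
| $0$ | $1$ | $(\rho+\delta)/2$ |
| $t$ | $\epsilon + \eta$ | $0$ |
| $g$ | $\epsilon$ | $1$ |
| all others | $0$ | $0$ |

The estimator value of choice 0 exceeds every other by more than $\epsilon$. So every set containing 0 has value $(\rho+\delta)/2$.

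Now let $Q \subseteq \{1, \ldots, k\}$ have size $s \ge 1$. There are three kinds of benchmark.

- On the $s(s-1)$ benchmarks with $t, g \in Q$, the advisor selects from $\{t,g\}$, for expected accuracy $1/2$.
- On the $s(k-s)$ benchmarks with $g \in Q$ and $t \notin Q$, it selects from all of $Q$, for expected accuracy $1/s$.
- On the remaining benchmarks $g \notin Q$, and the accuracy is 0.

Therefore

$$f(Q) \;=\; \frac{s(s-1)/2 + (k-s)}{k(k-1)} \;=\; \frac12 \left( \frac{2}{k} + \frac{(s-1)(s-2)}{k(k-1)} \right).$$

This is nondecreasing over integers $s \ge 1$. It equals $\rho/2$ at $s = \ell$, and $1/2$ at $s = k$.

Consequently every best set of size at most $\ell$ contains 0, and so does every set that `Greedy` builds from it. The output has value $(\rho+\delta)/2$, however ties are broken, while the optimum is $1/2$. □

Table 1 is the case $\ell = 3$, $k = 4$, $\epsilon = \eta = 1/4$, and $\delta = 1/30$.

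**Corollary 1 (Validity of the Ratio ℓ/k).** `Greedy` achieves ratio $\ell/k$ on all instances with cardinality bound $k$ if and only if $\ell \le 2$ or $\ell = k$.

*Proof:* In these cases $\rho(\ell,k) = \ell/k$, and Theorem 2 applies. Otherwise $\rho(\ell,k) < \ell/k$, and Theorem 3 with $\delta < \ell/k - \rho(\ell,k)$ gives a counterexample. □

The error in the proof of Theorem 1 of [1] is the first equality in the display containing that paper's inequality (10). It exchanges sums as follows:

$$\sum_{Q} \; \sum_{j \in Q} \; \sum_{i \,:\, j \in \mathcal{O}_i(P^*)} \quad \longrightarrow \quad \sum_i \; \sum_{Q} \; \sum_{j \in \mathcal{O}_i(P^*)}.$$

The condition $j \in Q$ is lost, so a subset is credited with the accuracy of choices that it does not contain.

## 5 Conclusion

At tolerance zero, the ratio $\ell/k$ follows from the fact that a selected choice survives sampling with probability at least $\ell/k$ and gains no new competitors. Positive tolerance can admit new competitors, and the exact worst-case ratio becomes $\rho(\ell,k)$. For the values $\ell = 5$ and $k = 10$ discussed in [1], the guarantee is $1/2$ at tolerance zero and $1/3$ in general. The guarantee for $\ell = 1$, which most experiments in [1] use, is unchanged.

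### 5.1 Further research

Theorem 3 covers every fixed tolerance $0 < \epsilon < 1/2$. For $\epsilon \ge 1$, the value $f(P)$ is an average of singleton values, so `Greedy` is optimal. For fixed $1/2 \le \epsilon < 1$, Theorem 2 applies but we have not determined whether it is tight. We also leave open whether a different polynomial-time algorithm achieves ratio $\ell/k$ at all tolerances, for a constant $\ell \ge 3$.
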